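\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=red,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Optimal Parallel Transport in Nearly Linear Time]{On Solving the Beckmann Problem on Connection Graphs in Nearly Linear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

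\begin{abstract}
The Beckmann problem on a connection graph asks for the cheapest flow between two $\R^d$-valued vector fields when each edge applies an orthogonal matrix to the vectors crossing it. We give a deterministic algorithm that returns an exactly feasible flow, together with a potential certifying that its cost is within a factor $1+\eps$ of optimal. On a graph with $m$ edges it takes $\Ot(m(d^8+d^{9/2}/\eps))$ real operations. The bound is uniform over all connections, and in particular does not involve the spectral gap of the connection Laplacian. The main ingredient is a sparse linear approximator of the transport cost, built from local extension operators whose quality is restored at every distance scale. We also show that, already for $d=2$, solving the problem to high accuracy is as hard as linear programming.
\end{abstract}

\keywords{graph connection Laplacian, optimal transport, transshipment, preconditioning}
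\subjclass[2020]{65K10, 05C21, 90C25, 68W25, 05C50}

\maketitle

\section{Introduction and Related Work}

The $1$-Wasserstein distance on a graph is the value of an uncapacitated minimum cost flow problem, known as the Beckmann problem or as transshipment. Robertson, Kohli, Mishne and Cloninger~\cite{RKMC} extended this problem to connection graphs, whose edges carry orthogonal matrices. Their model covers the transport of tangent vector fields on a sampled manifold, in the framework of~\cite{SW}, and vector-valued transport as in~\cite{RCLO}. They characterized feasibility and proved strong duality. To compute flows on large graphs they regularized the problem and applied gradient descent, without a bound on the running time. This leaves open whether transporting vector fields is computationally as cheap as transporting mass.

For ordinary graphs with $m$ edges, Sherman~\cite{She1} gave a $(1+\eps)$-approximation in almost linear time. Li~\cite{Li} and Andoni, Stein and Zhong~\cite{ASZ} reached nearly linear time, and Rozho\v{n} et al.~\cite{RGHZL} did so deterministically. Fox~\cite{Fox} gave a deterministic scheme whose running time is independent of the weights. For polynomially bounded weights, Grunau, Kyng and Zuzic~\cite{GKZ} obtain deterministic work $\Ot(m/\eps)$, even in parallel. Exact solutions are also available in almost linear time~\cite{CKL}; see also the recent preprint~\cite{NL}.

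In the presence of a connection, nearly linear time is known for the quadratic analogue of the problem, that is, for linear systems in the connection Laplacian~\cite{KLPSS}. Using such a solver inside the reweighting method of~\cite{CMMP} leads to a running time of about $m^{4/3}\operatorname{poly}(1/\eps)$ for the Beckmann problem with fixed $d$. We know of no better bound in the literature. The scalar approximation schemes rely on a preconditioner built from the graph metric, and they do not carry over. On a connection graph a vector can be created or destroyed by circulation around a cycle, and the metric does not determine the cost even roughly (Example~\ref{ex:cycle}).

\subsection{Summary of Main Results}

Let $(G,\sigma)$ be a connected connection graph of dimension $d$, with $n\ge2$ nodes, $m$ edges, weights $w$ and connection incidence matrix $B$. The problem of~\cite{RKMC} is
\begin{align}\label{eq:primal}
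\mathcal W_1^\sigma(\alpha,\beta)=\inf\{\|J\|_{2,1}:BJ=\alpha-\beta\},\qquad \|J\|_{2,1}=\sum_{e\in E'}w(e)\|J(e)\|_2 .
\end{align}
Put $U=\max w/\min w$. The notation $\Ot$ hides a fixed power of $\log(ndU/\eps)$. Time is measured in operations on real numbers: arithmetic, comparisons, square roots and exponentials. Our main result is the following.

\begin{theorem}\label{th:main}
There is a deterministic algorithm which, given $(G,\sigma)$, vector fields $\alpha,\beta$ and $0<\eps\le1$, decides whether~\eqref{eq:primal} is feasible. If so, it returns a flow $J$ and a potential $\phi$ such that
\[
BJ=\alpha-\beta,\qquad \|(B^\top\phi)(e)\|_2\le w(e)\ \text{ for all }e,\qquad \|J\|_{2,1}\le(1+\eps)\langle\phi,\alpha-\beta\rangle .
\]
It takes time $\Ot(d^8m)$ to preprocess $(G,\sigma)$, and time $\Ot(d^{9/2}m/\eps)$ for each pair $\alpha,\beta$.
\end{theorem}

For fixed $d$ this matches the work bound of~\cite{GKZ} up to logarithms. The bound does not depend on $\sigma$. This matters because connections estimated from data can be very nearly consistent, as in the hurricane experiment of~\cite{RKMC}, and then $B$ is badly conditioned.

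Second, the preprocessing produces a linear cost approximator. Its construction is the core of the paper.

\begin{theorem}\label{th:approx}
In time $\Ot(d^8m)$ one can deterministically compute a matrix $A$ with $nd$ rows such that, whenever~\eqref{eq:primal} is feasible,
\[
\mathcal W_1^\sigma(\alpha,\beta)\le\|A^\top\alpha-A^\top\beta\|_1\le\Lambda\,\mathcal W_1^\sigma(\alpha,\beta),\qquad \Lambda=O\big(d^{5/2}\log^4n\,\log(nU)\big).
\]
At each node only $O(d\log^2n\,\log(nU))$ columns of $A$ are nonzero.
\end{theorem}

Third, the exact scalar algorithms are unlikely to have an analogue here. By Theorem~\ref{th:hard}, a running time of $m^{1+o(1)}\eps^{-o(1)}$ for $d=2$ would solve all bounded linear programs to inverse polynomial accuracy in almost linear time.

We borrow several ideas from the scalar theory. Solving transshipment through a linear cost approximator, and rerouting the residual, are due to Sherman~\cite{She1}. Products of partitions of unity at consecutive scales appear in~\cite{RGHZL}. Using a solver to build its own preconditioner appears in~\cite{Peng,Li,RGHZL}. Our new ingredient is a replacement for the locally constant functions from which scalar approximators are assembled. A cluster of a connection graph may have no nonzero parallel field. We instead compute, for each cluster, a linear rule that extends a vector at its center to a nearly optimal field on the cluster. A damped transport step passes these rules to the next scale with a loss. Solving a few local problems then removes the loss, so that it does not compound.

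The exponents have not been optimized. We make no claim about bit complexity or practical speed, and we do not treat the quadratically regularized problem of~\cite{RKMC}.

\subsection{Organization of this paper}

Section~\ref{sec:tools} states several tools, most of which adapt known arguments. They are proved in Appendix~\ref{sec:appendix}. Section~\ref{sec:precond} proves Theorem~\ref{th:approx}. Section~\ref{sec:complexity} proves Theorem~\ref{th:main} and the hardness result, and Section~\ref{sec:examples} gives two applications.

\subsection{Graph theory preliminaries}

We follow the notation of~\cite{RKMC}. The set $E'$ contains one orientation of each edge of $G=(V,E,w)$. The matrices $\sigma_{ij}=\sigma_{ji}^\top\in\R^{d\times d}$ are orthogonal, and $B$ is defined by
\[
(B^\top\phi)(e)=\phi(i)-\sigma_{ij}\phi(j),\qquad e=(i,j)\in E'.
\]
For a path $P$, we write $\sigma_P$ for the ordered product of its matrices and $w(P)$ for its length.

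For $D\subseteq V$, let $G[D]$ be the induced subgraph, and let $\vol(D)$ be the sum of the unweighted degrees in $G$ of the nodes of $D$. For a field $u\in\ell(D;\R^d)$, that is, a map $D\to\R^d$, put
\[
\|u\|_D=\max_{i\in D}\|u(i)\|_2,\qquad \Lip_D(u)=\max_{e\text{ in }G[D]}\frac{\|(B^\top u)(e)\|_2}{w(e)},\qquad Z_D=\{u:\Lip_D(u)=0\}.
\]
An empty maximum is zero. We write $\Lip=\Lip_V$ and $\K=\{\phi\in\ell(V;\R^d):\Lip(\phi)\le1\}$.

A demand $c$ is \emph{feasible} if it lies in the range of $B$, or equivalently if $c\perp Z_V$. For such $c$, the strong duality theorem of~\cite{RKMC} states that
\begin{align}\label{eq:duality}
\|c\|_\sigma:=\min\{\|J\|_{2,1}:BJ=c\}=\sup_{\phi\in\K}\langle c,\phi\rangle .
\end{align}

We use two elementary inequalities. If $P$ is a path from $i$ to $j$ in $G[D]$, then
\begin{align}\label{eq:path}
\|u(i)-\sigma_Pu(j)\|_2\le w(P)\Lip_D(u).
\end{align}
Next, let $\theta:V\to[0,1]$ vanish outside $D$ and satisfy $|\theta(i)-\theta(j)|\le\lambda w_{ij}$ on all edges. Then the field $\theta u$, extended by zero, satisfies
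\begin{align}\label{eq:leibniz}
\Lip(\theta u)\le\Lip_D(u)+\lambda\|u\|_D .
\end{align}
Indeed, on an edge $(i,j)$ with $i\in D$, its difference is $\theta(j)(u(i)-\sigma_{ij}u(j))+(\theta(i)-\theta(j))u(i)$, where the first term is absent if $j\notin D$.

\begin{example}\label{ex:cycle}
Let $G$ be a cycle with unit weights and $d=2$, and let the product of the matrices around it be the rotation $R_\vartheta$, with $0<\vartheta\le\pi$. Let $c$ be a unit vector at one node and zero elsewhere. A flow with $BJ=c$ has the same norm on all edges, and $I-R_\vartheta$ multiplies norms by $2\sin(\vartheta/2)$. Hence $\|c\|_\sigma=n/(2\sin(\vartheta/2))$. This is unbounded as $\vartheta\to0$, although the metric is fixed. Moreover, $c$ is infeasible on every spanning tree.
\end{example}

\section{Covers, bases and dictionaries}\label{sec:tools}

Feasibility can be settled by linear algebra in dimension $d$.

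\begin{lemma}\label{lem:tree}
If $G[D]$ is connected, a basis of $Z_D$ can be computed in time $O(d^3\vol(D))$. Given a feasible $c$, one can compute in time $O(d^3m)$ a flow with $BJ=c$ and $\|J\|_{2,1}\le2n^2U\|c\|_\sigma$.
\end{lemma}

The next lemma is a version of the sparse neighborhood covers of~\cite{ABCP}. Throughout the paper we set
\[
q=\lceil6\log_2n\rceil+1,\qquad H=\lceil\log_2(nU)\rceil,\qquad r_k=2^k\min w .
\]

\begin{lemma}\label{lem:cover}
In time $\Ot(m)$ one can compute families $\Cl_0,\dots,\Cl_H$ of subsets of $V$, called clusters, where $\Cl_0$ consists of the singletons and $\Cl_H=\{V\}$, with the following properties for each $k$.
\begin{enumerate}[label=(\roman*)]
\item Each node lies in at most $q$ clusters of $\Cl_k$.
\item Each $C\in\Cl_k$ comes with a center $x_C$ and a spanning tree of $G[C]$ in which all nodes are within distance $qr_k$ of $x_C$.
\item Each $C\in\Cl_k$ comes with a function $\theta_C:V\to[0,1]$ vanishing outside $C$. These satisfy $\sum_{C\in\Cl_k}\theta_C=1$, and $|\theta_C(i)-\theta_C(j)|\le qw_{ij}/r_k$ on all edges.
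\end{enumerate}
\end{lemma}

Clusters at different levels are regarded as distinct. We will also need the barycentric spanners of Awerbuch and Kleinberg~\cite{AK}.

\begin{lemma}\label{lem:basis}
Let $S\subset\R^b$ be compact, symmetric and spanning, and let $\gamma\ge1$. Suppose an oracle returns, for each $y$, a point $v\in S$ with $\langle y,v\rangle\ge\gamma^{-1}\max_{v'\in S}\langle y,v'\rangle$. Then one can find a basis $v_1,\dots,v_b$ among its answers in which all points of $S$ have coordinates in $[-2\gamma,2\gamma]$. This takes $O(b^2\log(2\gamma b))$ oracle calls and $O(b^3)$ further operations per call.
\end{lemma}

\begin{corollary}\label{cor:coord}
Let $T:\R^b\to\ell(D;\R^d)$ be linear, with $b\le2d$, and suppose its values are supported in a nonempty set $S\subseteq D$. In time $\Ot(d^5\vol(S))$ one can compute a matrix $Q$ with linearly independent rows (possibly none) such that
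\[
\|Qz\|_\infty\le\Lip_D(Tz)\le2\sqrt d\,\|Qz\|_1\qquad\text{for all }z\in\R^b .
\]
\end{corollary}

Our preconditioners take the following form.

\begin{definition}
Let $D$ be a cluster and let $\Lambda,s\ge1$. A \emph{$(\Lambda,s)$-dictionary} on $D$ is a matrix $A$ with columns $a_1,\dots,a_N\in\ell(D;\R^d)\setminus Z_D$ such that
\begin{enumerate}[label=(D\arabic*)]
\item $\phi|_D\in A[-1,1]^N+Z_D$ for every $\phi\in\K$;
\item $\sum_j\|(B^\top a_j)(e)\|_2\le\Lambda w(e)$ for every edge $e$ of $G[D]$;
\item at each node at most $s$ columns are nonzero.
\end{enumerate}
\end{definition}

Condition (D1) concerns only fields that are Lipschitz on all of $G$, while (D2) concerns only the edges inside $D$. All our dictionaries will have $\Lambda$ and $s$ polynomial in $d$ and $\log(nU)$, so their logarithms are absorbed in $\Ot$.

The last tool adapts Sherman's area convexity method~\cite{She2}, as analyzed in~\cite{CST}, to Euclidean norms on the edges.

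\begin{lemma}\label{lem:game}
Let $A$ be a $(\Lambda,s)$-dictionary on $D$ with $N\ge1$ columns. Let $c\in\ell(D;\R^d)$, $0<\eps\le1$ and $\nu>0$, with $\|A^\top c\|_1\le6\Lambda\nu$. In time $\Ot(ds\Lambda\vol(D)/\eps)$ one can compute $u\in A[-1,1]^N$ and a flow $J$ on $G[D]$ with $\|J\|_{2,1}\le\nu$ such that
\begin{align}\label{eq:game}
\|A^\top(c-BJ)\|_1\le\langle c,u\rangle-\nu\Lip_D(u)+\eps\nu .
\end{align}
\end{lemma}

\section{Preconditioning for the Beckmann problem on connection graphs}\label{sec:precond}

We fix the clusters of Lemma~\ref{lem:cover} and put $\kappa=12d$.

\begin{definition}
An \emph{extension operator} for a cluster $C$ is a linear map $\Ex_C:\R^d\to\ell(C;\R^d)$ such that $(\Ex_Cz)(x_C)=z$ for all $z$, and
\[
\Lip_C\big(\Ex_C\,\phi(x_C)\big)\le\kappa\qquad\text{for all }\phi\in\K .
\]
\end{definition}

We show that a dictionary on a cluster yields an extension operator for it, and that extension operators below level $k$ yield dictionaries at level $k$.

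\subsection{From dictionaries to extension operators}

In the next proposition, the quality $\Lambda$ of the dictionary affects the running time but not the constant $\kappa$. This is what prevents losses from accumulating across scales.

\begin{proposition}\label{prop:extension}
Given a $(\Lambda,s)$-dictionary $A$ on a cluster $D$, one can compute an extension operator for $D$ in time $\Ot((d^3s\Lambda+d^5)\vol(D))$.
\end{proposition}

\begin{proof}
Let $\K_D=\{u\in A[-1,1]^N:\Lip_D(u)\le1\}$, which is compact and symmetric.

\underline{Step \textit{(i)}}: We maximize a linear functional $\langle c,\cdot\rangle$ over $\K_D$ to within a factor $6$. We may assume $A^\top c\neq0$. By (D2), the maximum $\mu$ satisfies
\[
\|A^\top c\|_1/\Lambda\le\mu\le\|A^\top c\|_1 .
\]
Apply Lemma~\ref{lem:game} with $\eps=1$ and $\nu=2^{-i}\|A^\top c\|_1$, for each integer $i$ with $1\le2^i\le6\Lambda$. Each run gives a point $u/(1+\Lip_D(u))$ of $\K_D$, and we return the best one.

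One of the runs has $\mu/6<\nu\le\mu/3$. If $u^*\in\K_D$ is a maximizer, then for this run
\[
\mu=\langle c-BJ,u^*\rangle+\langle J,B^\top u^*\rangle\le\|A^\top(c-BJ)\|_1+\nu\le\langle c,u\rangle-\nu\Lip_D(u)+2\nu .
\]
Thus $\langle c,u\rangle\ge\nu(1+\Lip_D(u))$, and the returned point has value at least $\nu>\mu/6$.

\underline{Step \textit{(ii)}}: Since $G[D]$ is connected, evaluation at $x_D$ is injective on $Z_D$. Let $Y\subseteq\R^d$ be the orthogonal complement of its image, and let $\pi$ be the orthogonal projection onto $Y$. Put
\[
S=\{\pi u(x_D):u\in\K_D\}.
\]
For $\phi\in\K$, condition (D1) gives $u\in A[-1,1]^N$ with $\phi|_D-u\in Z_D$. Then $\Lip_D(u)\le1$, so $\pi\phi(x_D)=\pi u(x_D)\in S$. Every field has a positive multiple in $\K$, so $S$ spans $Y$.

Step \textit{(i)}, with $c$ equal to $y\in Y$ at $x_D$ and zero elsewhere, is an oracle for $S$ with $\gamma=6$. By Lemma~\ref{lem:basis} we obtain $u_1,\dots,u_b\in\K_D$, where $b=\dim Y$, such that the vectors $\pi u_j(x_D)$ form a basis of $Y$ in which $S$ has coordinates in $[-12,12]$. If $b=0$, no oracle call is needed.

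For $z\in\R^d$, write $\pi z=\sum_jt_j\,\pi u_j(x_D)$. Let $\psi$ be the unique element of $Z_D$ with $\psi(x_D)=z-\sum_jt_ju_j(x_D)$, and set
\[
\Ex_Dz=\psi+\sum_jt_ju_j .
\]
This is linear in $z$ and has value $z$ at $x_D$. If $z=\phi(x_D)$ with $\phi\in\K$, then $\Lip_D(\Ex_Dz)\le\sum_j|t_j|\le12d$. We have used Lemma~\ref{lem:tree} once and Lemma~\ref{lem:game} $\Ot(d^2)$ times, which gives the time bound.
\end{proof}

\subsection{From extension operators to dictionaries}

It suffices to split every $\phi\in\K$ into Lipschitz pieces that lie in fixed subspaces of small dimension.

\begin{lemma}\label{lem:split}
Let $D$ be a cluster. Let $X_1,X_2,\dots$ be finitely many subspaces of $\ell(D;\R^d)$, where $X_l$ is given by at most $2d$ spanning fields supported in a nonempty set $S_l\subseteq D$. Suppose each node lies in at most $s$ of the sets $S_l$. Suppose also that, for a given $\Gamma\ge1$, every $\phi\in\K$ can be written as $\phi|_D=\sum_lu_l$ with $u_l\in X_l$ and $\Lip_D(u_l)\le\Gamma$. Then an $(8d^{3/2}s\Gamma,\,2ds)$-dictionary on $D$ can be computed in time $\Ot(d^5s\vol(D))$.
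\end{lemma}

\begin{proof}
For each $l$, apply Corollary~\ref{cor:coord} to the map $T$ defined by the spanning fields of $X_l$. Choose $z_j$ such that $Qz_j$ is the $j$th standard basis vector, and include the columns $a_j=\Gamma\,Tz_j$. They satisfy $\Gamma\le\Lip_D(a_j)\le2\sqrt d\,\Gamma$.

If $u_l=Tz$, then the numbers $t_j=(Qz)_j/\Gamma$ lie in $[-1,1]$. Since $Q(z-\Gamma\sum_jt_jz_j)=0$, we have $u_l-\sum_jt_ja_j\in Z_D$. Summing over $l$ gives (D1). Each subspace contributes at most $2d$ columns, and each edge meets at most $2s$ of the sets $S_l$. This gives (D2) and (D3).
\end{proof}

Suppose extension operators are available at level $j$. For $\phi\in\K$ and $C\in\Cl_j$, put
\[
\phi_C=\Ex_C\,\phi(x_C),\qquad \phi^{(j)}=\sum_{C\in\Cl_j}\theta_C\phi_C .
\]
At level zero the extension operators are the identity, so $\phi^{(0)}=\phi$.

\begin{lemma}\label{lem:detail}
Suppose extension operators are available at levels $j$ and $j+1$, and let $\phi\in\K$. For intersecting clusters $C\in\Cl_j$ and $C'\in\Cl_{j+1}$, let $u_{CC'}=\theta_C\theta_{C'}(\phi_C-\phi_{C'})$. Then
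\[
\phi^{(j)}-\phi^{(j+1)}=\sum_{C,C'}u_{CC'},\qquad \Lip(u_{CC'})\le10\kappa q^2 .
\]
Moreover, $u_{CC'}$ lies in the space $X_{CC'}=\{\theta_C\theta_{C'}(\Ex_Cz-\Ex_{C'}z'):z,z'\in\R^d\}$, which does not depend on $\phi$ and is supported in $C\cap C'$.
\end{lemma}

\begin{proof}
The identity holds because both families $\theta$ sum to one. The field $\phi_C-\phi$ vanishes at $x_C$, so~\eqref{eq:path} gives $\|\phi_C-\phi\|_C\le(\kappa+1)qr_j\le2\kappa qr_j$. Likewise $\|\phi_{C'}-\phi\|_{C'}\le4\kappa qr_j$. Across an edge $e$, the function $\theta_C\theta_{C'}$ changes by at most $3qw(e)/(2r_j)$. Applying~\eqref{eq:leibniz} on $C\cap C'$, we get
\[
\Lip(u_{CC'})\le2\kappa+\frac{3q}{2r_j}\cdot6\kappa qr_j\le10\kappa q^2 .\qedhere
\]
\end{proof}

On a cluster $D$ of level $k$, it remains to split the coarse part $\phi^{(k-1)}$. We cannot use its summands $\theta_C\phi_C$, because $\phi$ may be arbitrarily large. We should first subtract a prediction of $\phi(x_C)$ made from $\phi(x_D)$. Parallel transport predicts it with a small Euclidean error, but that error may point in a direction which is very costly to extend over $C$. We therefore damp such directions.

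\begin{proposition}\label{prop:dictionary}
Let $1\le k\le H$, and suppose extension operators are given at all levels below $k$. In total time $\Ot(d^5m)$ one can compute an $(\Ot(d^4),\Ot(d))$-dictionary on every $D\in\Cl_k$.
\end{proposition}

\begin{proof}
Put $r=r_{k-1}$. For each $C\in\Cl_{k-1}$, apply Corollary~\ref{cor:coord} to $\Ex_C$ on $C$. The resulting matrix $Q_C$ has at most $d$ rows, so
\begin{align}\label{eq:ellipsoid}
d^{-1/2}\|Q_Cz\|_2\le\Lip_C(\Ex_Cz)\le2d\,\|Q_Cz\|_2 .
\end{align}
Define the damping matrix $F_C=(I+r^2Q_C^\top Q_C)^{-1}$.

Fix $D\in\Cl_k$. For each $C\in\Cl_{k-1}$ meeting $D$, follow the tree of $C$ from $x_C$ to a common node, and then the tree of $D$ to $x_D$. This path has length at most $3qr$. Let $\tau_C$ be its path product. Given $\phi\in\K$, put
\[
z_C=\tau_C\,\phi(x_D),\qquad h_C=\phi(x_C)-F_Cz_C .
\]
The quadratic function $f(v)=\|v-z_C\|_2^2+r^2\|Q_Cv\|_2^2$ is minimized at $F_Cz_C$. Expanding it about this point, and then using~\eqref{eq:path} and~\eqref{eq:ellipsoid}, we find
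\[
\|h_C\|_2^2+r^2\|Q_Ch_C\|_2^2=f(\phi(x_C))-f(F_Cz_C)\le f(\phi(x_C))\le r^2(9q^2+d\kappa^2)\le r^2\rho^2,
\]
where $\rho=15qd^{3/2}$. By~\eqref{eq:ellipsoid}, $\Lip_C(\Ex_Ch_C)\le2d\rho$. By~\eqref{eq:path}, $\|\Ex_Ch_C\|_C\le r\rho+2d\rho qr\le3d\rho qr$. Now~\eqref{eq:leibniz} gives
\begin{align}\label{eq:correction}
\Lip(\theta_C\Ex_Ch_C)\le2d\rho+3d\rho q^2\le\Gamma_0:=60d^{5/2}q^3 .
\end{align}

By Lemma~\ref{lem:detail} and the definition of $h_C$, the following identity holds on $D$:
\begin{align}\label{eq:splitting}
\phi=\sum_{j=0}^{k-2}\ \sum_{C\in\Cl_j,\,C'\in\Cl_{j+1}}u_{CC'}\ +\sum_{C\in\Cl_{k-1}}\theta_C\Ex_Ch_C\ +\ \Big(\sum_{C\in\Cl_{k-1}}\theta_C\Ex_CF_C\tau_C\Big)\phi(x_D).
\end{align}
Here we keep only the terms for which $C\cap C'$, respectively $C$, meets $D$.

The pieces in the first two sums lie in the restrictions to $D$ of the spaces $X_{CC'}$ and $\theta_C\Ex_C\R^d$. Each has $\Lip_D\le\Gamma_0$, by~\eqref{eq:correction} and because $10\kappa q^2\le\Gamma_0$. Each node lies in at most $(k-1)q^2+q\le Hq^2$ of the corresponding sets $C\cap C'$ and $C$.

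We regard the last term of~\eqref{eq:splitting} as a single piece. It lies in a space of dimension at most $d$ which does not depend on $\phi$. Since it equals $\phi$ minus the other pieces, it has $\Lip_D\le1+2Hq^2\Gamma_0$. Lemma~\ref{lem:split} therefore applies with $s=Hq^2+1$ and $\Gamma=1+2Hq^2\Gamma_0$, and gives a dictionary with the stated parameters.

For the time bound, each $F_C$ is computed only once. We store the path products from each node to the center of each cluster containing it, so that each $\tau_C$ costs one matrix product. By listing the clusters through each node of $D$, we obtain all the spanning fields, restricted to $D$, in time $\Ot(d^3|D|)$. Finally, the clusters of any one level have total volume at most $2qm$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:approx}]
Start from the identity operators at level zero. For $k=1,\dots,H$, apply Proposition~\ref{prop:dictionary}, and then apply Proposition~\ref{prop:extension} to each $D\in\Cl_k$. This gives extension operators for all clusters in time $\Ot(d^8m)$.

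Every $\phi\in\K$ is now the sum of $\phi^{(H)}=\Ex_V\phi(x_V)$ and the pieces $u_{CC'}$ of all levels $j<H$. Lemma~\ref{lem:split}, with $s=Hq^2+1$ and $\Gamma=10\kappa q^2$, gives a $(\Lambda,O(dHq^2))$-dictionary $A$ on $V$ with $\Lambda=O(d^{5/2}Hq^4)$. By (D1) and (D2),
\[
\K\subseteq A[-1,1]^N+Z_V\subseteq\Lambda\K .
\]
For $c\perp Z_V$, maximize $\langle c,\cdot\rangle$ over these three sets. By~\eqref{eq:duality}, this gives $\|c\|_\sigma\le\|A^\top c\|_1\le\Lambda\|c\|_\sigma$.
\end{proof}

\section{Complexity of the Beckmann problem on connection graphs}\label{sec:complexity}

\subsection{The approximation scheme}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{lem:tree} decides feasibility. Let $A$ be the dictionary on $V$ just constructed. We first show that, for a feasible $c$ and $0<\delta\le1/4$, one can find $\phi\in\K$ and a flow $J$ with
\begin{align}\label{eq:round}
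\|J\|_{2,1}\le(1+\delta)\langle c,\phi\rangle,\qquad \|c-BJ\|_\sigma\le2\delta\langle c,\phi\rangle
\end{align}
in time $\Ot(d^{9/2}m/\delta)$. We may assume $c\ne0$.

Run Lemma~\ref{lem:game} with accuracy $\delta$ and a parameter $\nu$. Call $\nu$ \emph{low} if the output satisfies $\langle c,u\rangle>\nu\Lip(u)$, and \emph{high} otherwise. If $\nu$ is low, then $\Lip(u)>0$ because $c\perp Z_V$. The field $\phi=u/\Lip(u)\in\K$ then satisfies $\langle c,\phi\rangle>\nu$. If $\nu$ is high, then~\eqref{eq:game} and Theorem~\ref{th:approx} give $\|c-BJ\|_\sigma\le\delta\nu$, and hence $\|c\|_\sigma\le(1+\delta)\nu$.

It follows that $\|A^\top c\|_1/(2\Lambda)$ is low and $\|A^\top c\|_1$ is high. Bisection, always keeping a low left endpoint and a high right endpoint, finds a low $\nu_-$ and a high $\nu_+\le(1+\delta)\nu_-$ in $O(\log(\Lambda/\delta))$ runs. The potential from $\nu_-$ and the flow from $\nu_+$ satisfy~\eqref{eq:round}. Each run takes time $\Ot(d\cdot d\cdot d^{5/2}m/\delta)$.

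Next we route any feasible $c'$ exactly, at cost at most $\frac72\|c'\|_\sigma$. With $\delta=1/4$, the flow in~\eqref{eq:round} costs at most $\frac54\|c'\|_\sigma$ and leaves a feasible residual of norm at most $\frac12\|c'\|_\sigma$. Repeat this on successive residuals $\lceil\log_2(2n^2U)\rceil$ times, at total cost at most $\frac52\|c'\|_\sigma$. Lemma~\ref{lem:tree} routes the last residual exactly, at cost at most $\|c'\|_\sigma$.

Finally, apply~\eqref{eq:round} to $c=\alpha-\beta$ with $\delta=\eps/8$, and route $c'=c-BJ$ exactly as above. The total cost is at most $(1+\delta+7\delta)\langle c,\phi\rangle=(1+\eps)\langle c,\phi\rangle$.
\end{proof}

\subsection{Hardness of high accuracy}

Kyng and Zhang~\cite{KZ} showed that linear systems for two-dimensional trusses are as hard as general linear systems. Ding, Kyng and Zhang~\cite{DKZ} showed that directed, capacitated two-commodity flow is as hard as linear programming. The following reduction is in the same spirit. It views the dual problem~\eqref{eq:duality} as a network of taut cables in the plane.

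Consider the feasibility problem
\begin{align}\label{eq:lp}
\mathsf A\mathsf x\le\mathsf b,\qquad \|\mathsf x\|_\infty\le1,
\end{align}
where $\mathsf A$ has $N$ nonzero entries and no zero row or column. We assume that the rows of $\mathsf A$ have $\ell_1$ norm at most one and that $\|\mathsf b\|_\infty\le1$. Any system of linear inequalities with bounded variables can be scaled to this form.

\begin{theorem}\label{th:hard}
Given~\eqref{eq:lp} and $0<\delta<1$, one can construct in time $O(N)$ a connected graph with $O(N)$ edges, $U=O(1)$ and the trivial connection of dimension $2$, together with a feasible demand $c$ and numbers $S>0$ and $\eps=\Theta(\delta^4/N^5)$, such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item If~\eqref{eq:lp} has a solution, then $\|c\|_\sigma=S$.
\item From any $\phi\in\K$ with $\langle c,\phi\rangle\ge(1-\eps)S$, one can compute in time $O(N)$ a vector $\mathsf x$ with $\|\mathsf x\|_\infty\le1$ and $\mathsf A\mathsf x\le\mathsf b+\delta\mathbf 1$.
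\end{enumerate}
\end{theorem}

\begin{proof}
\underline{Step \textit{(i)}}: We rewrite~\eqref{eq:lp} using variables $z_v=(z_v^+,z_v^-)\in\R^2$, divided into three classes. Each variable is confined to a segment $\{(s,-\gamma_vs):s\in I_v\}$, where $0<\gamma_v\le1$ and $I_v\subseteq[-1,1]$ is a closed interval. Every other constraint has one of the forms
\begin{align}\label{eq:triple}
z^+_{v_1}+z^+_{v_2}+z^+_{v_3}\le0\qquad\text{or}\qquad z^-_{v_1}+z^-_{v_2}+z^-_{v_3}\le0,
\end{align}
with $v_k$ in class $k$.

A variable with $\gamma_v=1$ represents the scalar $s$. For three scalars, the two constraints together say $s_1+s_2+s_3=0$. Put in each class a scalar fixed at zero. We can then copy $-s$ into either of the other classes. In at most three such steps we can copy either of $\pm s$ into any class. Thus negation and addition can be expressed.

To express $s'=\gamma s$ with $0<\gamma\le1$, place $s,s'$ in class 1 and a new variable $(\tau,-\gamma\tau)$, $|\tau|\le1$, in class 3. Using the zero of class 2, impose $s+\tau\le0$ and $-s'-\gamma\tau\le0$. These imply $s'\ge\gamma s$, and they hold with $\tau=-s$ when $s'=\gamma s$. The same construction for $-s,-s'$ gives the reverse inequality.

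Now evaluate each row of $\mathsf A\mathsf x$ through its partial sums, which lie in $[-1,1]$, and confine the result of row $i$ to $[-1,\mathsf b_i]$. The resulting system has size $\Theta(N)$ and is solvable if~\eqref{eq:lp} is. Conversely, if all its constraints hold up to an error $\xi$, then clipping $\mathsf x$ to the cube gives $\mathsf A\mathsf x\le\mathsf b+O(N\xi)\mathbf 1$.

\underline{Step \textit{(ii)}}: Fix a triangle $P_1P_2P_3$ at distance at least $2$ from the origin. Fix distinct interior points $O^+,O^-$ such that the line through them contains no $P_k$. Let $n_k^\pm$ be the unit vector from $O^\pm$ toward $P_k$, and fix $\lambda_k^\pm>0$ with $\sum_k\lambda_k^\pm n_k^\pm=0$.

For a variable $v$ of class $k$, create a node with position $p_v=P_k$. Make the invertible change of variables $z_v^\pm=\lambda_k^\pm\langle n_k^\pm,y_v\rangle$, with $y_v\in\R^2$.

For a constraint~\eqref{eq:triple} with sign $\pm$, create a node $u$ with $p_u=O^\pm$, joined to $v_1,v_2,v_3$. The constraint holds if and only if some $y_u\in\R^2$ satisfies
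\[
\langle n_k^\pm,y_{v_k}-y_u\rangle\le0,\qquad k=1,2,3 .
\]
In one direction, sum these inequalities with weights $\lambda_k^\pm$. In the other, choose $y_u$ to give equality for $k=1,2$.

Describe the segment containing $y_v$ as a degenerate rectangle, by four inequalities $\langle\nu,y_v\rangle\le h$ with unit vectors $\nu$ and $|h|=O(1)$. For each of them create an \emph{anchor} node $a$ with $p_a=p_v-\nu$, joined to $v$. The system now reads
\begin{align}\label{eq:cables}
\Big\langle\frac{p_i-p_j}{\|p_i-p_j\|_2},\,y_i-y_j\Big\rangle\le h_{ij}\ \text{ on all edges},\qquad y_a=0\ \text{ at all anchors}.
\end{align}
Here $|h_{ij}|=O(1)$, while $\|p_i-p_j\|_2$ and $\|p_a\|_2$ are $\Theta(1)$. If~\eqref{eq:lp} is solvable, then~\eqref{eq:cables} has a solution with all $\|y_i\|_2=O(1)$. An error $\xi$ in~\eqref{eq:cables} gives an error $O(\xi)$ in Step \textit{(i)}.

\underline{Step \textit{(iii)}}: Let $C$ be a large absolute constant, and let $\eta$ be a sufficiently small constant multiple of $\delta/N$. Give the edges the weights
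\[
w_{ij}=\|p_i-p_j\|_2+\eta h_{ij}+C\eta^2 .
\]
Add a root $o$, joined to each anchor $a$ by an edge of weight $\|p_a\|_2$. Put $c(a)=p_a/\|p_a\|_2$, $c(o)=-\sum_ac(a)$, and $c=0$ elsewhere. Let $S=\sum_a\|p_a\|_2=\Theta(N)$ and $\eps=\eta^4/S$. Routing along the edges at the root shows that $\|c\|_\sigma\le S$.

Given a bounded solution of~\eqref{eq:cables}, set $\phi(o)=0$ and $\phi(i)=p_i+\eta y_i$. The inequality
\[
\|p+\eta y\|_2\le\|p\|_2+\eta\frac{\langle p,y\rangle}{\|p\|_2}+\eta^2\frac{\|y\|_2^2}{2\|p\|_2}
\]
shows that $\phi\in\K$. Since $\langle c,\phi\rangle=S$, the first assertion follows.

For the second, translate $\phi$ so that $\phi(o)=0$, and put $y_i=(\phi(i)-p_i)/\eta$. Projecting $\phi(i)-\phi(j)$ onto the direction of $p_i-p_j$ shows that the inequalities in~\eqref{eq:cables} hold up to $C\eta$. At the anchors we have $\|\phi(a)\|_2\le\|p_a\|_2$. So the numbers $\|p_a\|_2-\langle c(a),\phi(a)\rangle$ are nonnegative, and they sum to at most $\eps S=\eta^4$. Hence $\|\phi(a)-p_a\|_2^2\le2\|p_a\|_2\,\eta^4$, that is, $\|y_a\|_2=O(\eta)$. Thus~\eqref{eq:cables} holds up to $O(\eta)$, and we recover $\mathsf x$ with error $O(N\eta)\le\delta$.
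\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[Infeasible pairs]
A relaxation which is feasible for all $\alpha,\beta$ is
\[
\min_J\ \|J\|_{2,1}+\rho\sum_{i\in V}\|(BJ-\alpha+\beta)(i)\|_2,\qquad\rho>0 .
\]
This is itself an instance of~\eqref{eq:primal}. Attach to each node $i$ a triangle with two new nodes of zero demand, edge weights $2\rho/3$, and matrices $I,I,-I$. A flow which is conserved at the new nodes has the same norm $f$ on the three edges. It supplies at $i$ an arbitrary vector of norm $2f$, at cost $2\rho f$. So Theorem~\ref{th:main} solves this problem too, with $U$ computed in the enlarged graph.
\end{example}

\begin{example}[Collections of trajectories]
The clustering experiment of~\cite{RKMC} compares many sparsely supported vector fields on one graph. After the preprocessing in Theorem~\ref{th:approx}, a field $\alpha$ supported on $k$ nodes is mapped in time $\Ot(d^2k)$ to a vector $A^\top\alpha$ with $\Ot(dk)$ nonzero entries. For feasible pairs, the $\ell_1$ distance between these vectors estimates $\mathcal W_1^\sigma$ within the factor $\Lambda$, and no further flow problem has to be solved.
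\end{example}

\appendix

\section{Proofs from Section 2}\label{sec:appendix}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Take a rooted spanning tree of $G[D]$. For $z\in\R^d$, let $\Theta z$ be the field with value $z$ at the root such that $B^\top\Theta z$ vanishes on the tree. Then $Z_D=\Theta\ker(B^\top\Theta)$, where $B$ is restricted to $G[D]$. The matrix $B^\top\Theta$ has only $d$ columns, which proves the first claim.

Now let $D=V$, and let $J^*$ be an optimal flow for $c$. Compute the solution $J_0$ of least Euclidean norm to the $d$ equations $\Theta^\top BJ=\Theta^\top c$. It is an orthogonal projection of $J^*$. So both $J_0$ and $J^*-J_0$ have Euclidean norm at most $L=\|c\|_\sigma/\min w$.

The residual $c'=c-BJ_0=B(J^*-J_0)$ satisfies $\sum_i\|c'(i)\|_2\le2\sqrt mL$. Push it along the tree toward the root. The vector left at the root is $\Theta^\top c'=0$, and each tree edge carries a vector of norm at most $2\sqrt mL$. Including $J_0$, the total cost is at most $(2n-1)\sqrt mL\max w\le2n^2U\|c\|_\sigma$.
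\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
At levels $0$ and $H$, use indicator functions and shortest path trees. At any other level put $r=r_k$. We proceed in rounds, each of which creates disjoint clusters with distinguished subsets called cores. At the start of a round, let $G'=G$ and let $T$ be the set of nodes not yet in a core.

While $T\neq\emptyset$, choose $x\in T$, and let $N_j$ be the closed ball of radius $jr$ about $x$ in $G'$. Find the least integer $l\ge0$ such that
\[
|T\cap N_{2l+2}|\le2|T\cap N_{2l}|\qquad\text{and}\qquad\vol(N_{2l+2})\le2\vol(N_{2l}).
\]
Each failure doubles one of the two quantities, so $l\le\log_2(2mn)\le3\log_2n$. Create the cluster $C=N_{2l+1}$, with center $x$, its shortest path tree, and core $T\cap N_{2l}$. Delete $C$ from $G'$, and delete $N_{2l+2}$ from $T$. Property (ii) holds since $2l+1\le q$. By the volume condition, Dijkstra's algorithm performs this step in time $O(\vol(C)\log n)$.

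Throughout a round, the $r$-ball in $G$ about each node of $T$ lies in $G'$. Indeed, if such a ball meets $C$, then its center lies in $N_{2l+2}$ and leaves $T$. Hence each cluster contains the $r$-neighborhood in $G$ of its core. At least half of the initial set $T$ enters a core in each round, so there are at most $R=\lfloor\log_2n\rfloor+1$ rounds. This proves (i).

Let $\eta_C(i)=\max\{0,\,1-\operatorname{dist}_G(i,\operatorname{core}C)/r\}$. This function vanishes outside $C$, can be computed within $G[C]$, and changes by at most $w(e)/r$ across an edge $e$. The sum $\Sigma=\sum_C\eta_C$ is at least one, and it changes by at most $2Rw(e)/r$. So $\theta_C=\eta_C/\Sigma$ changes by at most $(1+2R)w(e)/r\le qw(e)/r$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
Let $h(y)=\max_{v\in S}|\langle y,v\rangle|$. For $j=1,\dots,b$, choose $y_j\ne0$ orthogonal to $v_1,\dots,v_{j-1}$, and let $v_j$ be the oracle's answer to $y_j$. The matrix $(\langle y_i,v_j\rangle)$ is triangular, with determinant at least $\gamma^{-b}\prod_ih(y_i)>0$. For any $b$ points of $S$, the corresponding determinant is at most $b!\prod_ih(y_i)$ in absolute value. Thus $|\det(v_1,\dots,v_b)|$ is within a factor $b!\gamma^b$ of its maximum over $S$.

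Now query the $b$ coordinate functionals of the current basis. If the answer to the $j$th has $j$th coordinate greater than $2$, let it replace $v_j$, and repeat. Each replacement more than doubles the absolute determinant, so there are at most $\log_2(b!\gamma^b)$ of them. At termination, every coordinate functional is bounded by $2\gamma$ on $S$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coord}]
Consider the functionals $z\mapsto\pm(B^\top Tz)(e)_l/w(e)$, where $1\le l\le d$ and $e$ is an edge of $G[D]$ meeting $S$. Apply Lemma~\ref{lem:basis} to this finite set within its span, using exhaustive search as an oracle with $\gamma=1$. Let the resulting basis be the rows of $Q$. Each functional is bounded by $\Lip_D(Tz)$, which gives the left inequality. Each is also bounded by $2\|Qz\|_1$, which gives the right one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:game}]
Let $e$ range over the edges of $G[D]$, and put
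\[
M_{ej}=\frac{(B^\top a_j)(e)}{\Lambda w(e)}\in\R^d,\qquad \mu_{ej}=\|M_{ej}\|_2,\qquad g=\frac{A^\top c}{\Lambda\nu}.
\]
Then $\sum_j\mu_{ej}\le1$ and $\|g\|_1\le6$. The matrix $M$ has no zero column and has $O(ds\vol(D))$ nonzero entries. It suffices to find $t\in[-1,1]^N$ and $y=(y_e)$ with $\sum_e\|y_e\|_2\le1$ and
\begin{align}\label{eq:gap}
\|g-M^\top y\|_1-\langle g,t\rangle+\max_e\|(Mt)_e\|_2\le\eps/\Lambda .
\end{align}
Indeed, $u=At$ and $J(e)=\nu y_e/w(e)$ then satisfy~\eqref{eq:game}.

Let $\Omega$ be the compact convex set of triples $z=(t,p,y)$ such that $t\in[-1,1]^N$, $p$ is a probability vector on the edges, and $\|y_e\|_2\le p_e$. Define
\[
F(z)=(M^\top y-g,\ 0,\ -Mt),\qquad R(z)=\sum_{e,j}\mu_{ej}p_et_j^2+\sum_e\frac{\|y_e\|_2^2}{p_e}+20\sum_ep_e\log p_e .
\]
The function $R$ extends continuously to $\Omega$, with values in $[-20\log m,\,2]$. For $z^*=(t^*,p^*,y^*)$ we have
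\begin{align}\label{eq:affine}
\langle F(z),z-z^*\rangle=\langle g-M^\top y,t^*\rangle-\langle g,t\rangle+\langle Mt,y^*\rangle .
\end{align}
This is affine in $z$, and its maximum over $z^*\in\Omega$ is the left side of~\eqref{eq:gap}.

\underline{Step \textit{(i)}}: Let $\mathcal D(z',z)=R(z')-R(z)-\langle\nabla R(z),z'-z\rangle$. We claim that, for points of $\Omega$ with positive $p$,
\begin{align}\label{eq:relative}
\langle F(z')-F(z),z'-z''\rangle\le2\mathcal D(z',z)+2\mathcal D(z'',z').
\end{align}
Write $\Delta$ for the increment from $z$ to $z'$. Put $\bar p_e=\max(p_e,p_e')$, $v_e=y_e/p_e$ and $v_e'=y_e'/p_e'$, and set
\[
T=\sum_{e,j}\mu_{ej}\bar p_e(\Delta t_j)^2,\qquad P=\sum_e\frac{(\Delta p_e)^2}{\bar p_e},\qquad Y=\sum_e\frac{\|\Delta y_e\|_2^2}{\bar p_e}.
\]
We bound the contribution of each term of $R$ to $\mathcal D(z',z)$, omitting indices. Since $|t|\le1$, $|\Delta t|\le2$ and $p'\ge\bar p-|\Delta p|$, the term $pt^2$ contributes
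\[
p'(\Delta t)^2+2t\,\Delta p\,\Delta t\ge\bar p(\Delta t)^2-4|\Delta p||\Delta t|\ge\tfrac12\bar p(\Delta t)^2-8(\Delta p)^2/\bar p .
\]
Since $\Delta y=p'\Delta v+v\Delta p$, the term $\|y\|_2^2/p$ contributes
\[
p'\|\Delta v\|_2^2\ge\tfrac12\|\Delta y\|_2^2/\bar p-(\Delta p)^2/\bar p .
\]
By Taylor's formula, $p\log p$ contributes at least $(\Delta p)^2/(2\bar p)$. Summing, we get $\mathcal D(z',z)\ge T/2+Y/2+P$.

Let $\Delta',\bar p',T',P',Y'$ be the same quantities for the pair $z',z''$. Since $\bar p\le\bar p'+|\Delta p|$,
\[
\bar p(\Delta't)^2\le\bar p'(\Delta't)^2+2|\Delta p||\Delta't|\le\bar p'(\Delta't)^2+\tfrac12\bar p(\Delta't)^2+2(\Delta p)^2/\bar p .
\]
Consequently
\[
|\langle\Delta y,M\Delta't\rangle|\le\tfrac12Y+\tfrac12\sum_{e,j}\mu_{ej}\bar p_e(\Delta't_j)^2\le\tfrac12Y+T'+2P .
\]
Symmetrically, $|\langle\Delta'y,M\Delta t\rangle|\le\frac12Y'+T+2P'$. The left side of~\eqref{eq:relative} equals $\langle\Delta'y,M\Delta t\rangle-\langle\Delta y,M\Delta't\rangle$, so the claim follows.

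\underline{Step \textit{(ii)}}: For $\omega=(\omega^t,0,\omega^y)$, let $\zeta(\omega)$ minimize $\langle\omega,z\rangle+2R(z)$ over $\Omega$, and let $\Psi(\omega)$ be the minimum. Substitute $y_e=p_ev_e$ with $\|v_e\|_2\le1$. Minimizing in one block of variables at a time shows that $\zeta(\omega)$ satisfies
\begin{align*}
p_e&\propto\exp\Big(-\tfrac1{40}\Big[\langle\omega^y_e,v_e\rangle+2\|v_e\|_2^2+2\sum_j\mu_{ej}t_j^2\Big]\Big),\\
v_e&=\operatorname{proj}\big(-\omega^y_e/4\big),\qquad t_j=\operatorname{proj}\Big(\frac{-\omega^t_j}{4\sum_e\mu_{ej}p_e}\Big),
\end{align*}
where $\operatorname{proj}$ is the nearest point in the unit ball. In particular $p>0$, and $v$ is explicit.

Changing $t$ by $\rho$ in the maximum norm changes each exponent by at most $\rho/10$, and so each $\log p_e$ by at most $\rho/5$. The formula for $t_j$ is $1$-Lipschitz in $\log\sum_e\mu_{ej}p_e$. Alternating the two formulas is therefore a contraction in $t$ with ratio $1/5$. For $0<\xi<1$, after $O(\log(2/\xi))$ alternations we obtain $\hat\zeta(\omega)=(\hat t,\hat p,\hat y)\in\Omega$ with $\|\hat t-t\|_\infty+\sum_e\|\hat y_e-y_e\|_2\le\xi$. Hence
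\begin{align}\label{eq:errors}
|\langle F(\hat\zeta)-F(\zeta),z\rangle|\le\xi\ \text{ for all }z\in\Omega,\qquad |\langle F(\hat\zeta),\hat\zeta-\zeta\rangle|\le7\xi .
\end{align}

\underline{Step \textit{(iii)}}: Starting from $\omega_0=0$, compute
\[
f_k=F(\hat\zeta(\omega_k)),\qquad \hat z_k=\hat\zeta(\omega_k+f_k),\qquad f_k'=F(\hat z_k),\qquad \omega_{k+1}=\omega_k+f_k' .
\]
For the analysis, put $z_k=\zeta(\omega_k)$ and $z_k'=\zeta(\omega_k+f_k)$. First-order optimality gives $\langle\omega,z\rangle+2R(z)\ge\Psi(\omega)+2\mathcal D(z,\zeta(\omega))$ for $z\in\Omega$. Using this twice, and then~\eqref{eq:relative} and~\eqref{eq:errors}, we obtain
\begin{align*}
\Psi(\omega_{k+1})&\ge\Psi(\omega_k)+\langle f_k',z_k'\rangle+2\mathcal D(z_k',z_k)+2\mathcal D(z_{k+1},z_k')-\langle f_k'-f_k,\,z_k'-z_{k+1}\rangle\\
&\ge\Psi(\omega_k)+\langle f_k',\hat z_k\rangle-11\xi .
\end{align*}
Sum over $0\le k<K$. Since $\Psi(0)=2\min R$ and $\Psi(\omega_K)\le\langle\omega_K,z^*\rangle+2R(z^*)$, this gives
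\[
\frac1K\sum_{k<K}\langle F(\hat z_k),\hat z_k-z^*\rangle\le\frac{4+40\log m}{K}+11\xi\qquad\text{for all }z^*\in\Omega .
\]
Take $\xi=\eps/(22\Lambda)$ and $K=\lceil(8+80\log m)\Lambda/\eps\rceil$. By~\eqref{eq:affine}, the average of the $\hat z_k$ satisfies~\eqref{eq:gap}. Each iteration takes time $\Ot(ds\vol(D))$.
\end{proof}

\end{document}
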